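\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}

\title{Stochastic HJB Equations\\ and Undecidable Resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krener proposed solving the HJB equations of an infinite horizon stochastic control problem by power series when the noise vanishes at the origin. At each degree a linear operator must be inverted. In this paper we show that no algorithm can decide from rational data whether all these operators are invertible, or whether a formal power series solution with nonnegative quadratic part exists. This is true for each sufficiently large fixed number of states, with one control, one noise, controllable linear dynamics and a strongly convex quartic Lagrangian. The drift and noise matrices can be taken symmetric, commuting and arbitrarily close to $-I$ and $0$. Hence the degree at which the method first fails has no computable bound. The construction also yields the undecidability theorem of Denef and Lipshitz for a single linear partial differential equation of order two. We give an example with two states and two noises whose first singular operator occurs at degree $6{,}879{,}536{,}145{,}532{,}881$.
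\end{abstract}

\section{Regulators with Bilinear Noise}

Consider the undiscounted optimal control problem
\[
\min_{u(\cdot)}\ {\rm E}\int_0^\infty l(x,u)\,dt,\qquad
l(x,u)=\frac12\left(x'Qx+2x'Su+u'Ru\right)+O(x,u)^3,
\]
subject to
\[
dx=(Fx+Gu)\,dt+\sum_{k=1}^r(C_kx+D_ku)\,dw_k .
\]
There are $n$ states, $m$ controls and $r$ independent Brownian motions, and $R$ is positive definite. When $l$ is quadratic this is the Linear Quadratic Regulator with Bilinear Noise (LQGB) of Krener \cite{Kr18}. He also allows nonlinear dynamics, which we shall not need.

Given a function $\pi(x)$, put
\[
H(x,u)=\frac{\partial\pi}{\partial x}(Fx+Gu)
+\frac12\sum_{k=1}^r(C_kx+D_ku)'\frac{\partial^2\pi}{\partial x^2}(C_kx+D_ku)+l(x,u).
\]
The stochastic Hamilton-Jacobi-Bellman (SHJB) equation is $\min_uH(x,u)=0$. If $H$ is strictly convex in $u$ with minimizer $\kappa(x)$, it takes the form
\begin{equation}\label{shjb}
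H(x,\kappa(x))=0,\qquad \frac{\partial H}{\partial u}(x,\kappa(x))=0 .
\end{equation}
By a {\em series solution} we mean a pair of formal power series
\[
\pi(x)=\frac12x'Px+\pi^{[3]}(x)+\ldots,\qquad \kappa(x)=Kx+\kappa^{[2]}(x)+\ldots
\]
that satisfies (\ref{shjb}) and has $P=P'\ge0$. The superscript $[d]$ marks the part that is homogeneous of degree $d$.

The lowest terms of (\ref{shjb}) form the Stochastic Algebraic Riccati Equations (SARE) for $P$ and $K$. After that, $\pi^{[d]}$ is found from a linear equation whose right side is known from lower degrees. The operator in this equation is the restriction $L_d$ of
\begin{equation}\label{L}
L\phi=\frac{\partial\phi}{\partial x}(F+GK)x
+\frac12\sum_{k=1}^rx'(C_k+D_kK)'\frac{\partial^2\phi}{\partial x^2}(C_k+D_kK)x
\end{equation}
to the homogeneous polynomials of degree $d$.

Without noise this is the method of Al'brekht \cite{Al61}. The eigenvalues of $L_d$ are then sums of $d$ eigenvalues of $F+GK$, so stability of $F+GK$ settles all degrees at once. With noise, Lemma 3.1 of \cite{Kr18} gives a smallness condition for $L_3$ to be invertible. (Its constant needs adjusting, since $L_3=0$ for the closed loop $dx=-x\,dt+x\,dw$. Its message, that small enough noise is harmless at a fixed degree, is correct by continuity.) One would like to improve that lemma to an exact test covering all degrees. We shall show that there is no such test.

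\begin{theorem}\label{main}
There is an integer $n_0$ with the following property. For every $n\ge n_0$ and every rational $\epsilon>0$, an algorithm converts each Turing machine into a system
\[
dx=(Fx+Gu)\,dt+Cx\,dw
\]
with $n$ states, one control and one noise, and a polynomial Lagrangian $l$ of degree four. All coefficients are rational, and
\begin{itemize}
\item $F$ and $C$ are symmetric, $FC=CF$, $\|F+I\|\le\epsilon$ and $\|C\|\le\epsilon$;
\item the pair $F,G$ is controllable;
\item the Hessian of $l$ with respect to $(x,u)$ is everywhere at least $I$;
\item $P=I$, $K=0$ is the only solution of SARE with $P\ge0$.
\end{itemize}
If the machine never halts, then every $L_d$, $d\ge1$, is invertible and there is exactly one series solution. If the machine halts, then some $L_d$, $d\ge3$, is singular and there is no series solution.
\end{theorem}

So for these problems both the invertibility of all the $L_d$ and the existence of a series solution are undecidable. Moreover no computable function of the data bounds the first singular degree when there is one. Otherwise finitely many determinants would decide the halting problem.

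The proof starts from an elementary formula, whose cubic case is essentially in \cite{Kr18}. Suppose there are linear coordinates $\xi_1,\ldots,\xi_n$, possibly complex, in which $F+GK$ and $C_k+D_kK$ are diagonal with entries $f_i$ and $c_{ki}$. For a vector $\mu$ of nonnegative integers, $L\xi^\mu=\lambda(\mu)\xi^\mu$, where
\begin{equation}\label{eig}
\lambda(\mu)=\sum_i\Big(f_i-\frac12\sum_kc_{ki}^2\Big)\mu_i+\frac12\sum_k\Big(\sum_ic_{ki}\mu_i\Big)^2 .
\end{equation}
We call $\mu\ne0$ a {\em resonance} of degree $|\mu|=\sum\mu_i$ if $\lambda(\mu)=0$. Nonresonance conditions of this kind are used by Le\'on and Sc\'ardua \cite{LS19} in their Frobenius theory for second order equations in two variables.

The closest earlier result that we know is due to Denef and Lipshitz \cite[Theorem 4.11]{DL84}. They showed that the existence of a power series solution of a linear partial differential equation with polynomial coefficients is undecidable; see \cite{AP12} for polynomial solutions. They use an operator $p(x_1\partial_1,\ldots,x_s\partial_s)$, which multiplies $x^\mu$ by $p(\mu)$, and a right side in which every monomial occurs. We borrow both ideas. But the order of their operator is the degree of $p$, while $L$ has order two. At order two their reduction gives nothing, because Grunewald and Segal \cite{GS04} have an algorithm that decides whether one quadratic equation with rational coefficients has a solution in nonnegative integers. Recently stability of polynomial vector fields has also been shown to be undecidable \cite{Ko26,SLL26}. Those results rest on nonlinear dynamics, whereas our dynamics is linear and stable.

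We exploit the fact that rational matrices can have irrational eigenvalues. The one equation $\lambda(\mu)=0$ then splits into many rational quadratic equations. These cannot be prescribed freely. Each eigenvalue brings its conjugates, which add unknowns and may create unwanted resonances. With one noise the quadratic part of $\lambda$ is a single square. Finally all the $f_i$ must be near $-1$. Sections \ref{circ} and \ref{res} overcome these constraints. Section \ref{nonlin} turns a resonance into an obstruction for the nonlinear equations (\ref{shjb}). First we show by an example that number theory enters already with two states.

\section{LQGB Example}

Take $n=m=r=2$, the criterion
\[
\min_u\ \frac12{\rm E}\int_0^\infty 0.954104\,x_1^2+0.9899\,x_2^2+u_1^2+u_2^2\ dt
\]
and the dynamics
\begin{align*}
dx_1&=u_1\,dt+0.01\,x_1\,dw_1+0.1\,x_2\,dw_2,\\
dx_2&=u_2\,dt+0.01\,x_2\,dw_1-0.214\,x_1\,dw_2 .
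\end{align*}
Here $Q=I-C_1'C_1-C_2'C_2$, so $P=I$, $K=-I$ solves SARE. The eigenvalues of $C_2$ are $\pm i\sqrt{0.0214}$. With $d=\mu_1+\mu_2$ and $\nu=\mu_1-\mu_2$, formula (\ref{eig}) gives
\[
20000\,\lambda(\mu)=d^2-19787\,d-214\,\nu^2,\qquad |\nu|\le d,\quad \nu\equiv d\pmod 2 .
\]
Now $19787=47\cdot421$, and $214$ is a quadratic nonresidue modulo both primes. So a resonance has $d=19787a$ and $\nu=19787b$, where $a\ge1$, $a\equiv b\pmod 2$ and
\[
(2a-1)^2-214\,(2b)^2=1 .
\]
This is Pell's equation. The solution $a=1$, $b=0$ has the wrong parity. The continued fraction of $\sqrt{214}$ gives the fundamental solution
\[
\tfrac12\big(833882+57003\sqrt{214}\big)^2=695359189925+47533775646\sqrt{214}.
\]
For it $a=347679594963$ and $b=23766887823$ are both odd, and $b<a$. Hence the first singular $L_d$ with $d\ge1$ occurs at
\[
d=6{,}879{,}536{,}145{,}532{,}881 .
\]

\section{Diophantine Equations and Circuits}\label{circ}

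Call a polynomial $p$ in $s$ variables with integer coefficients {\em solvable} if $p(z_1^2,\ldots,z_s^2)=0$ for some integers $z_i$. The theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Da73} says that for every recursively enumerable set of natural numbers there is an integer polynomial $p_0(e,t)$ such that $e$ is in the set exactly when $p_0(e,t)=0$ for some vector $t$ of nonnegative integers. Apply this to the halting set and write each $t_i$ as a sum of four squares. Then from any Turing machine we can compute a polynomial $p$ that is solvable if and only if the machine halts. Its degree and number of variables are bounded independently of the machine.

Following an old idea of Skolem, we replace $p$ by a system of quadratic equations. We need a system of a special shape.

A {\em circuit} has a finite set of nodes, divided into two {\em sides} $U$ and $V$. The nodes in $U$ are called {\em units}. Nodes are added one at a time. To {\em apply a gate} to two distinct existing nodes $i,j$ means to add a new unit $v$, then a new node $k\in V$, and to record the gate $(i,j;k,v)$. We call $i,j$ its inputs, $k$ its output and $v$ its private unit. Nodes that are not outputs are {\em sources}; in particular all units are sources. Each node has a nonzero rational weight $\omega_j$, and each side $X$ has a nonzero rational number $b_X$.

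A {\em solution} of the circuit assigns an integer $z_j$ to each node so that
\begin{equation}\label{gate}
z_iz_j=z_kz_v\qquad\mbox{for every gate }(i,j;k,v),
\end{equation}
and so that on each side $X$ either $z$ vanishes identically or
\begin{equation}\label{side}
\sum_{j\in X}\omega_jz_j^2=b_X .
\end{equation}

\begin{lemma}\label{circuit}
From $p$ one can compute a circuit with the following properties. Its number of nodes is bounded in terms of $s$ and the degree of $p$.
\begin{itemize}
\item[(a)] Two gates share at most one node, and a private unit lies in only one gate.
\item[(b)] If the two inputs of a gate are on the same side, their weights are positive.
\item[(c)] If there is a solution $z\ne0$, then $p$ is solvable and (\ref{side}) holds on both sides.
\item[(d)] There is a gate $(g,j_0;h,v_0)$ in which $g\in V$ and $j_0\in U$ are sources, $\omega_g=1$ and $\omega_h=-1$. If $p$ is solvable, then for every integer $T$ there is a nonzero solution with $z_g=z_h=T$, whose other entries do not depend on $T$.
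\end{itemize}
\end{lemma}

\begin{proof}
We use three operations. The result of each is the output of its last gate.
\begin{itemize}
\item To make a {\em one}, add two new units and apply a gate to them.
\item To make a {\em copy} of $i$, add a new unit and apply a gate to $i$ and that unit.
\item To make the {\em product} of $i$ and $j$, make a new copy of each and apply a gate to the two copies.
\end{itemize}
Start with sources $1,\ldots,s$ and $g$ in $V$. For each term $c\,t_1^{\nu_1}\cdots t_s^{\nu_s}$ of $p$ with $c\ne0$, make a one and take successive products with the sources, using source $i$ exactly $\nu_i$ times. Give the last result the weight $c$.

Next make two more ones $o_1,o_2$, give each the weight $1/4$, and apply a gate to them. Then take each node of $V$ that still has no weight, give it weight $1$, and make a new copy of it with weight $-1$. Let $h$ be this copy of $g$. Put $b_V=1/2$. Finally give the units the weights $1/N_j$, where the $N_j$ are distinct primes, and put $b_U=\sum_{j\in U}1/N_j$.

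Whenever we apply a gate, no earlier gate contains both of its inputs, and neither input is a private unit. This gives (a). Two inputs on the same side are two units, or the two copies inside a product, which receive weight $1$, or $o_1,o_2$. This gives (b).

Let $z\ne0$ be a solution. Suppose $z$ does not vanish on $V$. All weights on $V$ except those of $o_1,o_2$ are integers, so (\ref{side}) gives $z_{o_1}^2+z_{o_2}^2\equiv2\pmod4$. Hence $z_{o_1}z_{o_2}\ne0$, and by (\ref{gate}) some unit has a nonzero value. So in every case (\ref{side}) holds on $U$, that is,
\[
\sum_{j\in U}\frac{z_j^2-1}{N_j}=0 .
\]
It follows that $N_j$ divides $z_j^2-1$, so $z_j\ne0$. All the terms are then nonnegative, so $z_j=\pm1$ for every unit. By (\ref{gate}) the three operations now do what their names say, up to sign. In particular $z$ does not vanish on $V$, and
\begin{equation}\label{sumV}
\sum_{j\in V}\omega_jz_j^2=\frac12+p(z_1^2,\ldots,z_s^2).
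\end{equation}
This gives (c).

For (d), give all units the value $1$, choose $z_1,\ldots,z_s$ with $p(z_1^2,\ldots,z_s^2)=0$, put $z_g=T$ and compute the outputs from (\ref{gate}). By (\ref{sumV}) this is a solution. The nodes $g$ and $h$ lie only in the gate that makes $h$, so no other entry depends on $T$.
\end{proof}

\section{Resonances with One Noise}\label{res}

In this section $L$ is the generator of $dx=Fx\,dt+Cx\,dw$, where $F$ and $C$ are symmetric and commute. The $\xi_i$ are the coordinates in a common orthonormal basis of eigenvectors, and $\one=(1,\ldots,1)'$.

\begin{proposition}\label{prop}
Let $0<\epsilon<1$ be rational, and let $n$ exceed a bound that depends only on $s$ and the degree of $p$. From $p,\epsilon,n$ one can compute commuting symmetric rational $n\times n$ matrices $F,C$ with $\|F+I\|\le\epsilon$ and $\|C\|\le\epsilon$. They are block diagonal with blocks of size at most two, and the first block has the two coordinates $\xi_1,\xi_2$. Moreover,
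\begin{itemize}
\item[(a)] $F$ has distinct eigenvalues, and no eigenvector is orthogonal to $\one$;
\item[(b)] if $\mu$ is a resonance, then $p$ is solvable and $|\mu_1-\mu_2|=4$;
\item[(c)] if $p$ is solvable, there is a resonance of even degree with $\mu_1=4$, $\mu_2=0$.
\end{itemize}
\end{proposition}

The proof occupies the rest of the section. We fix the circuit of Lemma \ref{circuit} and begin by attaching square roots to its nodes.

A {\em class} is a finite set $\chi$ of primes congruent to $1$ modulo $4$, and $q_\chi$ is their product. We add classes by symmetric difference and write $0$ for the empty class. A {\em radical} of class $\chi$ is a nonzero rational multiple of $\sqrt{q_\chi}$. Classes add when radicals are multiplied or divided. The numbers $\sqrt{q_\chi}$ are linearly independent over $\mathbb Q$ \cite{Be40}. So a finite sum $\beta$ of radicals has well defined components $[\beta]_\chi\in\mathbb Q\sqrt{q_\chi}$.

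Assign distinct primes congruent to $1$ modulo $4$ to the sources and to the two sides. For each source $j$ choose a radical $\theta_j$, and for each side $X$ a radical $\eta_X$, whose class consists of the assigned prime. Then define, in the order in which the nodes were added,
\begin{align}
\tilde\theta_j&=\omega_j\eta_X/\theta_j &&\mbox{for } j\in X,\label{tilde}\\
\theta_k&=-\big(\theta_i\theta_j+\delta\,\tilde\theta_i\tilde\theta_j\big)/\theta_v &&\mbox{for a gate }(i,j;k,v).\label{out}
\end{align}
Here $\delta=1$ if $i,j$ are on the same side and $\delta=0$ otherwise. When $\delta=1$, Lemma \ref{circuit}(b) shows that $\tilde\theta_i\tilde\theta_j$ is a positive rational multiple of $\theta_i\theta_j$. So $\theta_k$ is indeed a radical. Let $\chi_j$ and $\chi_X$ be the classes of $\theta_j$ and $\eta_X$. Then $\tilde\theta_j$ has class $\chi_j+\chi_X$, and $\chi_k=\chi_i+\chi_j+\chi_v$ for each gate.

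We impose one condition on these choices. Put $\Theta=\theta_g+\tilde\theta_g+\theta_h+\tilde\theta_h$. If $\theta_g,\theta_{j_0},\theta_{v_0},\eta_V$ tend to $1$, then $(\theta_g,\tilde\theta_g,\theta_h,\tilde\theta_h)$ tends to $(1,1,-1,1)$. The number $\Theta^2$ is the sum of the four rational squares, which tends to $4$, and of
\[
2(\omega_g+\omega_h)\eta_V=0,\qquad
2(\theta_g\theta_h+\tilde\theta_g\tilde\theta_h),\qquad
2(\theta_g\tilde\theta_h+\tilde\theta_g\theta_h).
\]
Each of the last two lies in a single class and tends to $0$. The radicals of a given class are dense in $\mathbb R$, so by a finite search we can arrange that
\begin{equation}\label{pump}
\sum_{\chi\ne0}\big|[\Theta^2]_\chi\big|<\frac\epsilon4\,[\Theta^2]_0 .
\end{equation}
This is what will let $F$ be close to $-I$.

\begin{lemma}\label{classes}
Each $\chi_j$ consists of an odd number of primes, all assigned to sources. Different nodes have different classes. For a gate $(i,j;k,v)$, the only pairs of nodes whose classes add up to $\chi_i+\chi_j$ are $\{i,j\}$ and $\{k,v\}$.
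\end{lemma}

\begin{proof}
The first statement follows by induction. Call a set of nodes a relation if its classes add up to $0$. The four nodes of a gate form a relation. By adding gates to any relation, in the sense of symmetric difference, we can remove its outputs, starting with the latest. What remains is a relation among sources, so it is empty. Hence every nonempty relation is a sum of $t\ge1$ distinct gates.

We use Lemma \ref{circuit}(a). If $t=2$ or $t=3$, each of these gates has at least $5-t$ nodes that lie in none of the others, so the sum has at least six nodes. If $t\ge4$, the sum contains $t$ private units and the latest output, so it has at least five nodes. Thus no relation has two nodes, and those with four nodes are the gates.

Another pair with the same sum as $\{i,j\}$ is therefore disjoint from $\{i,j\}$ and forms a gate together with it. Only one gate contains both $i$ and $j$.
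\end{proof}

For rational numbers $e_U,e_V$ and integers $z_j,\tilde z_j$, define two linear forms
\begin{align}
\beta&=\sum_{X}\Big(e_X\eta_X+\sum_{j\in X}\big(z_j\theta_j+\tilde z_j\tilde\theta_j\big)\Big),\label{beta}\\
\gamma&=\sum_{X}\eta_X\Big(b_Xe_X+\sum_{j\in X}\big(z_j\tilde\theta_j+\tilde z_j\theta_j\big)\Big).\label{gamma}
\end{align}
Notice that the coefficients of any one unknown in $\beta$ and in $\gamma$ have the same class. We call the following classes {\em bound}: the classes $\chi_X$, the classes $\chi_j$ and $\chi_j+\chi_X$ for $j\in X$, and the class $\chi_i+\chi_j$ for each gate. Any other nonzero class of a product of two coefficients of (\ref{beta}) is called {\em free}.

\begin{lemma}\label{bound}
The components of $\frac12\beta^2-\gamma$ in all bound classes vanish if and only if (\ref{gate}) holds and each side $X$ satisfies one of the following.
\begin{itemize}
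\item[(i)] $e_X=0$, and $z_j=\tilde z_j=0$ for all $j\in X$.
\item[(ii)] $e_X=\pm1$, $\tilde z_j=e_Xz_j$ for all $j\in X$, and (\ref{side}) holds.
\end{itemize}
\end{lemma}

\begin{proof}
We sort the products in $\beta^2$ by Lemma \ref{classes}. If the source primes of a product form the set $\chi_j$, which has odd size, then one factor is an $\eta$ and the other belongs to node $j$. If there are no source primes, then both factors are $\eta$'s or both belong to the same node. If the source primes form the set $\chi_i+\chi_j$ of a gate, then the factors belong to $i,j$ or to $k,v$.

Now take account of the two side primes, and recall that $k$ and $v$ are on different sides. For $j\in X$ in the first two lines, the components are
\[
\begin{array}{ll}
\chi_j:&\eta_X\tilde\theta_j\,(e_X\tilde z_j-z_j),\\[3pt]
\chi_j+\chi_X:&\eta_X\theta_j\,(e_Xz_j-\tilde z_j),\\[3pt]
\chi_X:&\eta_X\big(\sum_{j\in X}\omega_jz_j\tilde z_j-b_Xe_X\big),\\[3pt]
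\chi_i+\chi_j:&\theta_i\theta_j\,z_iz_j+\delta\,\tilde\theta_i\tilde\theta_j\,\tilde z_i\tilde z_j+\theta_k\theta_v\,z_kz_v .
\end{array}
\]
Suppose the first three lines vanish. If some $z_j$ or $\tilde z_j$ with $j\in X$ is nonzero, the first two lines give $e_X^2=1$ and $\tilde z=e_Xz$ on $X$. The third line is then (\ref{side}). Otherwise the third line gives $e_X=0$. Conversely (i) or (ii) makes the first three lines vanish.

In both cases $\tilde z_i\tilde z_j=z_iz_j$ for nodes on the same side. So by (\ref{out}) the last line equals $\theta_k\theta_v(z_kz_v-z_iz_j)$.
\end{proof}

Now we build the matrices. For each nonzero class that occurs, write $q_\chi=a^2+b^2$ with integers $a,b$. This is possible because its primes are congruent to $1$ modulo $4$, and $b\ne0$ because $q_\chi$ is not a square. For a radical $\theta=c\sqrt{q_\chi}$ put
\[
J(\theta)=c\begin{bmatrix}a&b\\ b&-a\end{bmatrix}.
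\]
This is a symmetric rational matrix with $J(\theta)^2=\theta^2I$. Its eigenvalues are $\pm\theta$. Its eigenvectors $(b,\pm\sqrt{q_\chi}-a)'$ depend only on the class, and they are not orthogonal to $(1,1)'$.

We specify $C$ and $A=F-\frac12C^2$ block by block. The blocks of size two are listed below, and the block of the side $U$ comes first. A monomial $\xi^\mu$ has two exponents $\mu^+,\mu^-$ in each of these blocks. The last column gives a name to their difference.
\[
\begin{array}{l|l|l|l}
\mbox{one block for each}&A+I&C&\mu^+-\mu^-\\ \hline
\mbox{side }X&-\sigma^2J(b_X\eta_X/4)&\sigma J(\eta_X/4)&4e_X\\
\mbox{node }j\in X&-\sigma^2J(\eta_X\tilde\theta_j)&\sigma J(\theta_j)&z_j\\
\mbox{node }j\in X&-\sigma^2J(\eta_X\theta_j)&\sigma J(\tilde\theta_j)&\tilde z_j\\
\mbox{free class }\chi&-J(\zeta_\chi)&0&t_\chi\\
\mbox{free class }\chi&-J(\sqrt{q_\chi}/M)&0&\tilde t_\chi
\end{array}
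\]
The number of these blocks is bounded in terms of the number of nodes. We take $n$ large enough that at least two coordinates remain. They form blocks of size one, numbered $k=0,1,\ldots$, with $A=-1-k/M$ and $C=0$. Their exponents are called $\nu_k$.

The parameters are chosen in the following order.
\begin{itemize}
\item The rational number $\sigma>0$ is so small that $\|C\|\le\epsilon$ and $\|F+I\|\le\epsilon$ on the blocks in the first three rows.
\item The number $\zeta_\chi$ is a radical of class $\chi$ with $\epsilon/2\le\zeta_\chi\le\epsilon$.
\item The positive integer $M$ satisfies $n/M\le\epsilon$, and $\sqrt{q_\chi}/M<\epsilon/2$ for all free $\chi$. It also clears denominators. That is, each $\zeta_\chi$, and $\sigma^2/2$ times each square or product of coefficients of (\ref{beta}), is an integer multiple of $\sqrt{q_\chi}/M$ for its own class $\chi$.
\end{itemize}
Then $F$ and $C$ are rational and symmetric and satisfy the norm bounds. They commute because the two radicals in a row have the same class. Formula (\ref{eig}) becomes
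\begin{equation}\label{lam}
\lambda(\mu)=\sigma^2\Big(\frac12\beta^2-\gamma\Big)
-\sum_{\chi\ {\rm free}}\Big(t_\chi\zeta_\chi+\tilde t_\chi\frac{\sqrt{q_\chi}}M\Big)
-|\mu|-\frac1M\sum_kk\nu_k .
\end{equation}

\medskip\noindent{\bf Proof of Proposition \ref{prop}. }
(a) On a block of size two, the eigenvalues of $F$ are a rational number plus or minus a radical, namely an eigenvalue of $A+I$. These radicals have different nonzero classes, except in the two blocks of one free class, where their absolute values differ. The remaining eigenvalues are distinct rational numbers. So all the eigenvalues are distinct. The eigenvectors are those found above and coordinate vectors, so none is orthogonal to $\one$.

(b) Let $\lambda(\mu)=0$ with $\mu\ne0$. The bound components of (\ref{lam}) vanish, so Lemma \ref{bound} applies and $z$ is a solution of the circuit. Suppose $z=0$. Then both sides are in case (i), so $\beta=0$. By (\ref{eig}), $\lambda(\mu)$ is then a sum of $|\mu|$ eigenvalues of $A$. This is impossible because $A\le F<0$. Hence $z\ne0$. By Lemma \ref{circuit}(c), $p$ is solvable and the side $U$ is in case (ii). So $\mu_1-\mu_2=4e_U=\pm4$.

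(c) Take the solution $z$ of Lemma \ref{circuit}(d) with $T$ large and positive. Put $\tilde z=z$ and $e_U=e_V=1$. The bound components of (\ref{lam}) vanish by Lemma \ref{bound}. Also $\beta=T\Theta+\beta_0$ with $\beta_0$ independent of $T$, so
\[
[\beta^2]_\chi=T^2[\Theta^2]_\chi+O(T).
\]
For a free class $\chi$, let $t_\chi$ be the quotient of $\frac12\sigma^2[\beta^2]_\chi$ by $\zeta_\chi$, rounded toward zero. By the choice of $M$, the remainder is $\tilde t_\chi\sqrt{q_\chi}/M$ for an integer $\tilde t_\chi$, which is bounded independently of $T$. Since $\gamma$ has only bound components, all irrational components of (\ref{lam}) now vanish.

In each block of size two, realize the prescribed difference with one of $\mu^+,\mu^-$ equal to zero. In particular $\mu_1=4$ and $\mu_2=0$. Let $d_0$ be the sum of all these exponents. From $\zeta_\chi\ge\epsilon/2$ and (\ref{pump}) we get
\[
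d_0\le\frac{\sigma^2T^2}{\epsilon}\sum_{\chi\ne0}\big|[\Theta^2]_\chi\big|+O(T)
\le\frac14\sigma^2T^2[\Theta^2]_0+O(T).
\]
Hence $\Delta=\frac12\sigma^2[\beta^2]_0-d_0$ tends to infinity with $T$. Moreover $M\Delta$ is an integer. Put $\nu_k=0$ for $k\ge2$. Then
\[
\lambda(\mu)=\Delta-\nu_0-(1+1/M)\nu_1 .
\]
There are two integers $\nu_1$ with $0\le\nu_1<2M$ and $\nu_1\equiv M\Delta\pmod M$. For each, $\nu_0=\Delta-(1+1/M)\nu_1$ is an integer, and it is nonnegative when $T$ is large. This gives two resonances. Their degrees $d_0+\Delta-\nu_1/M$ differ by one, so one of them is even.
\hfill$\Box$

\section{Nonlinear Infinite Horizon Problem}\label{nonlin}

A singular $L_d$ does not by itself rule out a series solution, because the right side may lie in its range. We know neither the resonant degree nor the terms that precede it. So we need one Lagrangian that excites the resonance wherever it occurs, and whose effect cannot be cancelled by the nonlinear terms. The exponent $4$ in Proposition \ref{prop} was chosen for this purpose.

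\medskip\noindent{\bf Proof of Theorem \ref{main}. }
Let $p$ be the polynomial attached to the machine in Section \ref{circ}. Its degree and number of variables are bounded, so Proposition \ref{prop} applies for all $n$ beyond some $n_0$ that does not depend on the machine. We may decrease $\epsilon$, and we assume $\epsilon\le1/(4n)$. Take $F,C$ from the proposition and let $L$ be as in Section \ref{res}. This is the operator (\ref{L}) with $K=0$. Put $G=\epsilon\one$. The pair $F,G$ is controllable by Proposition \ref{prop}(a). Define
\[
\pi_0(x)=\frac12|x|^2+\frac14|x|^4,\qquad y=x_1+x_2,\qquad \rho(x)=1+2|x|^2+\epsilon(\one'x)^2
\]
and
\begin{equation}\label{lag}
l(x,u)=-L\pi_0-\frac{\partial\pi_0}{\partial x}Gu+\rho u^2+u^4+2\epsilon y^2u .
\end{equation}

Write $v=(x,u)$. The Hessian of $|v|^2+|v|^4$ is at least $(2+4|v|^2)I$. The difference between $l$ and this function has only terms of degrees two to four, with coefficients $O(\epsilon)$. So the Hessian of the difference has norm at most $c_n\epsilon(1+|v|^2)$, where $c_n$ depends only on $n$. We assume also that $\epsilon\le1/c_n$. Then the Hessian of $l$ is at least $I$.

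Put $\pi=\pi_0+\phi$. Then
\begin{equation}\label{ham}
H(x,u)=L\phi+\Big(\frac{\partial\phi}{\partial x}G+2\epsilon y^2\Big)u+\rho u^2+u^4 .
\end{equation}
After subtracting $\kappa$ times the second equation of (\ref{shjb}) from the first, we obtain the equivalent system
\begin{align}
L\phi&=\rho\kappa^2+3\kappa^4,\label{e1}\\
0&=\frac{\partial\phi}{\partial x}G+2\epsilon y^2+2\rho\kappa+4\kappa^3 .\label{e2}
\end{align}

We start with SARE. Let $Z=P-I$. The lowest terms are $K=-\frac12G'Z$ and
\[
x'ZFx+\frac12x'CZCx=\frac14(G'Zx)^2 .
\]
So $Z=0$, $K=0$ is a solution. Suppose $Z\ne0$ is another one with $P\ge0$. Let $x$ be a unit eigenvector of $Z$ whose eigenvalue $t$ has $|t|=\|Z\|$. The left side differs from $-t$ by at most $(\epsilon+\epsilon^2/2)|t|\le|t|/2$. The right side lies between $0$ and $t^2/4$. This excludes $t>0$ and $-1\le t<0$, while $P\ge0$ excludes $t<-1$. Hence every series solution has $\phi=O(x)^3$ and $\kappa=O(x)^2$.

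The terms of degree $d$ in (\ref{e1}) express $L_d\phi^{[d]}$ through $\kappa^{[2]},\ldots,\kappa^{[d-2]}$. The terms of degree $d-1$ in (\ref{e2}) then give $\kappa^{[d-1]}$. If the machine never halts there is no resonance. So every $L_d$ is invertible and this recursion has exactly one solution.

Now suppose the machine halts. Let $\mu$ be the resonance of Proposition \ref{prop}(c), so that $L_{|\mu|}$ is singular. Assume that a series solution exists. Let $\I$ be the ideal of formal power series generated by $\xi_1,\xi_2$. A series lies in $\I^k$ exactly when each of its monomials has degree at least $k$ in $\xi_1,\xi_2$. Notice that $y\in\I$.

We claim that $\phi^{[d]}\in\I^4$ and $\kappa^{[d-1]}\in\I^2$ for all $d\ge3$. Suppose this holds below $d$. Then (\ref{e1}) gives $L\phi^{[d]}\in\I^4$. The operator $L$ is diagonal on monomials, and by Proposition \ref{prop}(b) no monomial of degree $d$ outside $\I^4$ is resonant. So $\phi^{[d]}\in\I^4$. Its first derivatives lie in $\I^3$, and (\ref{e2}) gives $\kappa^{[d-1]}\in\I^2$. This proves the claim.

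Equation (\ref{e2}) now shows that $\kappa\equiv-\epsilon y^2/\rho$ modulo $\I^3$. Then (\ref{e1}) shows that
\begin{equation}\label{obs}
L\phi\equiv\epsilon^2y^4/\rho\pmod{\I^5}.
\end{equation}
By Proposition \ref{prop}(a) we can choose the signs of the $\xi_i$ so that $\one'x=\sum a_i\xi_i$ with all $a_i>0$. Then $y=a_1\xi_1+a_2\xi_2$. Write $|\mu|=4+2j$. The part of $y^4/\rho$ of this degree is
\[
(-1)^j(a_1\xi_1+a_2\xi_2)^4\Big(2\sum_i\xi_i^2+\epsilon\Big(\sum_ia_i\xi_i\Big)^2\Big)^j .
\]
When this is expanded all terms have the same sign, and every monomial of degree $4+2j$ that is divisible by $\xi_1^4$ occurs. So $\xi^\mu$ has a nonzero coefficient on the right side of (\ref{obs}). Its coefficient on the left side is zero, because $\lambda(\mu)=0$. Since $\xi^\mu\notin\I^5$, this is a contradiction.
\hfill$\Box$\medskip

The failure is not caused by an infinite optimal cost. We have $l\ge0$ and $l(x,0)=-L\pi_0$, so by It\^o's formula the control $u=0$ has cost at most $\pi_0(x(0))$.

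If we give up controllability, the same argument applies to actual solutions near the origin. The pair $F,G$ below is still stabilizable.

\begin{theorem}\label{smooth}
Take $G=0$ in the dynamics and in (\ref{lag}). All conclusions of Theorem \ref{main} except controllability remain true. If the machine never halts, the series converges near the origin to a nonnegative analytic solution of the SHJB equation. If it halts, the SHJB equation has no nonnegative $C^\infty$ solution with $\pi(0)=0$ on any neighborhood of the origin.
\end{theorem}

\begin{proof}
The preceding proof used $G\ne0$ only for controllability. Suppose $\pi\ge0$ is a smooth solution with $\pi(0)=0$. Its gradient vanishes at the origin and its Hessian there is nonnegative. By (\ref{ham}), $\partial^2H/\partial u^2\ge2$. So the minimizer $\kappa(x)$ is smooth, and $\kappa(0)=0$. The Taylor series of $\pi$ and $\kappa$ form a series solution, so the machine does not halt.

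Conversely suppose there is no resonance. Since $G=0$, equation (\ref{e2}) defines an analytic function $\kappa$, and the right side of (\ref{e1}) is analytic. We obtain $\phi$ by dividing its coefficient of $\xi^\mu$ by $\lambda(\mu)$. To bound these divisors we use Liouville's argument. There is a positive integer $N$ such that all the $N\lambda(\mu)$, $\mu\ne0$, are nonzero algebraic integers in one number field, say of degree $D$. Their conjugates are $O(|\mu|^2)$ and their norms have absolute value at least one. Hence $|\lambda(\mu)|\ge c|\mu|^{-2(D-1)}$ with $c>0$, and $\phi$ converges near the origin. There $\pi=\frac12|x|^2+O(x)^3$ is nonnegative.
\end{proof}

We also obtain the results of \cite{DL84} and \cite{AP12} for linear differential equations of order two.

\begin{corollary}
Fix $n\ge n_0$. Let $L$ be the generator of $dx=Fx\,dt+Cx\,dw$, where $F,C$ are commuting symmetric rational matrices. Let $y$ and $\rho$ be as above. Each of the following questions is undecidable.
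\begin{itemize}
\item[(a)] Does $L\phi=0$ have a nonconstant polynomial solution?
\item[(b)] Does $\rho\,L\phi=y^4$ have a formal power series solution?
\item[(c)] Does $\rho\,L\phi=y^4$ have a solution analytic near the origin?
\end{itemize}
\end{corollary}

\begin{proof}
Use the matrices of Theorem \ref{main}. The answer to (a) is yes exactly when there is a resonance, that is, when the machine halts. In that case $y^4/\rho$ contains a resonant monomial, so the answer to (b) and (c) is no. Otherwise we can divide by $\lambda(\mu)$, and the resulting series converges as in the last proof.
\end{proof}

By It\^o's formula, question (a) asks whether some nonconstant polynomial in $x(t)$ is a martingale for every initial state.

\section{Finite Horizon and Other Decidable Cases}

Several features of Theorem \ref{main} cannot be removed. The horizon must be infinite. On a finite horizon, once the Riccati differential equation has been solved, each $\pi^{[d]}$ is found from a linear ordinary differential equation and no $L_d$ has to be inverted \cite[Section 5]{Kr18}. There must be at least one noise, because without noise every $L_d$ of a stable closed loop is invertible.

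Nor can the blocks of size two be replaced by blocks of size one, however many noises are allowed. Suppose $F+GK$ and all the $C_k+D_kK$ are rational and upper triangular. Then $L_d$ is triangular in the lexicographically ordered basis of monomials. Its diagonal entries are given by (\ref{eig}), which now has rational coefficients. Every $\mu$ with $|\mu|\ge3$ is one of finitely many vectors of degree three plus an arbitrary vector of nonnegative integers. So the algorithm of \cite{GS04} decides whether all the $L_d$, $d\ge3$, are invertible.

Our results also have limits. The number $n_0$ comes from a universal Diophantine equation, and we have not estimated it. We do not know whether invertibility at all degrees is decidable for two states and general matrices. For $G\ne0$ we make no claim that the series converges, and in neither case do we claim that it represents the optimal cost. Finally, resonance is exceptional. Subtracting $tI$ from the closed loop drift changes $L_d$ to $L_d-td\,I$, so for all but countably many real $t$ every degree is invertible. Theorem \ref{main} says that no algorithm can tell whether a given rational problem is one of the exceptions.

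\end{document}
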